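\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Ah}{\hat{\mathbb{A}}}
\newcommand{\Ac}{\check{\mathbb{A}}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}

\title{\textbf{A Short Proof of a Compression Error Estimate for the Hierarchical Super-Localized Orthogonal Decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of an energy error estimate for the sparse-compressed solution operator of Garay, Mohr, Peterseim, and Zimmer for symmetric elliptic problems with rough coefficients. As in their theorem, the hierarchical basis functions and their piecewise constant sources are assumed to be linearly independent. Testing the equation with the Galerkin error handles localization, and one matrix estimate handles the three remaining compression stages. Every term except the localization term is obtained with the original constant or a smaller one. The original derivation of the localization term omits overlap factors. We recover its printed constant under a computable condition, and in general only up to a factor $\sqrt{(2m+1)^dL}$, where $m$ is the patch order, $d$ the dimension, and $L$ the number of refinements.
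\end{abstract}

\noindent\textbf{Keywords:} Hierarchical basis, superlocalization, sparse compression, rough coefficients, Galerkin orthogonality
\\[1ex]
\textbf{AMS subject classifications:} 65N12, 65N15, 65N30

\section{Introduction}

Consider a bounded Lipschitz polytope $\Omega\subset\mathbb{R}^d$, $d\le3$, and a symmetric coefficient $\mathbf{A}\in L^\infty(\Omega,\mathbb{R}^{d\times d})$ with $\mathbf{A}\geq\alpha \mathbf{I}$ for some $\alpha>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For $f\in L^2(\Omega)$, let $\mathcal{A}^{-1}f\in H^1_0(\Omega)$ be the solution $u$ of
\begin{equation}\label{eq:pde}
a(u,v):=\int_\Omega(\mathbf{A}\nabla u)\cdot\nabla v\,\mathrm{d}x=(f,v)\qquad\text{for all }v\in H^1_0(\Omega).
\end{equation}
Its Galerkin approximation in a fine $\mathcal{Q}_1$ finite element space $V_h\subset H^1_0(\Omega)$ is denoted by $\mathcal{A}_h^{-1}f$, and $\|v\|_a:=a(v,v)^{1/2}$.

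Localized problem-adapted bases for \eqref{eq:pde} are provided by the Localized Orthogonal Decomposition (LOD) \cite{MP}. Multilevel versions with $a$-orthogonal levels are due to Owhadi \cite{Owh}, and Feischl and Peterseim \cite{FP} used them for sparse compression of solution operators. The Super-Localized Orthogonal Decomposition (SLOD) of Hauck and Peterseim \cite{HP} chooses local sources whose responses have a small flux through the patch boundary; see also \cite{BFP,BGMP}. Super-exponential decay for optimal sources on interior Cartesian patches was recently proved in \cite{HMP}. That result is not needed here, since the size of the flux is a parameter of the estimate.

Garay, Mohr, Peterseim, and Zimmer \cite{GMPZ} combined these ideas into a hierarchical SLOD (HSLOD) basis and compressed $\mathcal{A}^{-1}$ in four stages. Their overall error bound \cite[Theorem~4.11]{GMPZ} is the subject of this note. Its proof, the only one we know, introduces a second, globally supported basis, trace spaces, and a perturbation lemma for block systems, and it establishes a separate theorem for each stage.

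We replace this by two lemmas. The first tests the equation with the Galerkin error, which is orthogonal to the basis, so that only local residuals remain. The second measures the error of an approximate inverse in the energy norm, where block-diagonal truncation becomes a symmetric operator. This also removes a factor of at least the square root of the condition number of the stiffness matrix from the truncation term. The ingredients are known. Combining boundary fluxes, finite overlap, and the Gram matrix of the sources is the idea of \cite{HP}, also used in \cite{BFP,GMPZ}. Passing from the energy norm of an error propagation operator to its spectral radius is standard for subspace correction methods \cite{Xu}. No estimate from these papers is assumed.

In one respect we fall short of the statement printed in \cite{GMPZ}. We obtain its localization constant under a computable condition, but in general only up to a factor $\sqrt{(2m+1)^dL}$. The argument in \cite{GMPZ} does not yield the printed constant either. Once two omitted factors are restored, it gives a larger constant than ours; see Remark~\ref{rem:gap}. All references to \cite{GMPZ} are to the arXiv version of July 2024.

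Section~\ref{sec:basis} lists the properties of the basis that we use. Section~\ref{sec:compression} contains the proof and the comparison of constants.

\section{The hierarchical basis}\label{sec:basis}

\subsection{Meshes and patches}

Let $L\geq1$, and let $\T_0,\ldots,\T_L$ be nested Cartesian meshes of $\Omega$ with side lengths $H_\ell=2^{-\ell}H_0$, all refined by the mesh of $V_h$. Let $\Pi_L$ be the $L^2$-projection onto the piecewise constants $\mathbb{Q}^0(\T_L)$, and set $C_\Omega:=\operatorname{diam}(\Omega)/\pi$. For $v\in H^1_0(\Omega)$, the Poincar\'e inequality on cubes and the Friedrichs inequality on a slab containing $\Omega$ give
\begin{equation}\label{eq:PF}
\|v-\Pi_Lv\|\le\frac{H_L}{\pi\sqrt\alpha}\|v\|_a,\qquad
\|v\|\le\frac{C_\Omega}{\sqrt\alpha}\|v\|_a,\qquad
\|v\|_{H^1(\Omega)}\le\frac{1+C_\Omega}{\sqrt\alpha}\|v\|_a.
\end{equation}
The patch $\widetilde\omega_{\ell,T}$ consists of $T\in\T_\ell$ and $m\geq1$ surrounding layers of elements of $\T_\ell$. If the patch order varies, $m$ denotes its maximum. Each element of $\T_\ell$ lies in at most $n:=(2m+1)^d$ patches of that mesh.

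\subsection{Basis functions and their residuals}

For each $T\in\T_\ell$, the SLOD provides a function $\hat\theta_{\ell,T}\in V_h$ and a source $q_{\ell,T}\in\mathbb{Q}^0(\T_\ell)$, both vanishing outside $\widetilde\omega_{\ell,T}$. Let $\sigma_\ell$ be the smallest constant for which the residuals satisfy
\begin{equation}\label{eq:res}
\gamma_{\ell,T}(v):=a(\hat\theta_{\ell,T},v)-(q_{\ell,T},v)\le\sigma_\ell\|v\|_{H^1(\widetilde\omega_{\ell,T})}
\qquad\text{for all }T\in\T_\ell,\ v\in V_h,
\end{equation}
and let $\sigma\geq\max_\ell\sigma_\ell$. The parameter $\sigma$ of \cite{GMPZ} is admissible. Indeed, it bounds the dual norm of the conormal derivative, which is by definition the functional $\gamma_{\ell,T}$ acting on traces, and the trace norm there is the least $H^1$-norm of an extension to the patch.

Level $0$ of the hierarchy has one basis function for each patch of $\T_0$. Level $\ell\geq1$ has $2^d-1$ basis functions for each patch of $\T_{\ell-1}$. Write $\omega_{\ell,i}$ for the patch of the $i$-th function on level $\ell$. This function and its source have the form
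\begin{equation}\label{eq:basis}
\hat\varphi_{\ell,i}=\sum_{T\in\T_\ell}(\mathbf{D}_\ell)_{T,i}\,\hat\theta_{\ell,T},\qquad
g_{\ell,i}=\sum_{T\in\T_\ell}(\mathbf{D}_\ell)_{T,i}\,q_{\ell,T}.
\end{equation}
Here $\hat\varphi_{\ell,i}$ vanishes outside $\omega_{\ell,i}$, $\|\hat\varphi_{\ell,i}\|_a=1$, and $(\mathbf{D}_\ell)_{T,i}=0$ unless $T\subset\omega_{\ell,i}$. Let $\zeta$ be the largest Euclidean norm of a column of the matrices $\mathbf{D}_\ell$, and define
\begin{equation}\label{eq:rho}
\rho:=\Big(\sum_{\ell=0}^L\sigma_\ell^2\,\|\mathbf{D}_\ell\|_2^2\Big)^{1/2}.
\end{equation}

We also label the pairs $(\ell,i)$ by a single index $j=1,\ldots,N_L$, where $N_L=\#\T_L$. As in \cite{GMPZ}, we assume throughout that the stiffness and Gram matrices
\[
\Ah:=\big(a(\hat\varphi_j,\hat\varphi_k)\big)_{j,k},\qquad \mathbf{G}:=\big((g_j,g_k)\big)_{j,k}
\]
are invertible. In particular, the $g_j$ form a basis of $\mathbb{Q}^0(\T_L)$. Nothing else about the construction is needed.

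\section{Operator compression and error analysis}\label{sec:compression}

Put $\mathcal{R}f:=((f,\hat\varphi_j))_j$ and $\mathcal{L}\mathbf{x}:=\sum_jx_j\hat\varphi_j$. The four compression stages are as follows.
\begin{enumerate}
\item Pass to the Galerkin solution $\hat u:=\mathcal{L}\Ah^{-1}\mathcal{R}f$.
\item Replace $\Ah$ by its block-diagonal part $\Ac=\operatorname{diag}(\Ah_{00},\ldots,\Ah_{LL})$, with one block per level.
\item Replace $\Ac^{-1}$ by a conjugate gradient approximation $\mathbb{S}^{(k)}$ with $\|\mathbb{S}^{(k)}-\Ac^{-1}\|_2\le\delta^{\mathrm{CG}}$.
\item Delete the entries of $\mathbb{S}^{(k)}$ of modulus below $\epsilon$, and call the result $\mathbb{S}_\epsilon$. Let $N_\epsilon$ bound the number of nonzero entries deleted from any row or column.
\end{enumerate}
The compressed operator is $\mathcal{S}:=\mathcal{L}\,\mathbb{S}_\epsilon\mathcal{R}$. Let $\delta_\ell$ be the block row of $\delta:=\Ah-\Ac$ that belongs to level $\ell$, and set
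\[
\eta:=\max_{0\le\ell\le L}\frac{\|\delta_\ell\|_2}{\lmin(\Ah_{\ell\ell})}.
\]

\subsection{First stage: testing with the Galerkin error}

\begin{lemma}\label{lem:galerkin}
For every $f\in L^2(\Omega)$,
\[
\|\mathcal{A}_h^{-1}f-\hat u\|_a\le\frac{H_L}{\pi\sqrt\alpha}\|f-\Pi_Lf\|
+\frac{1+C_\Omega}{\sqrt\alpha}\,\frac{\sqrt n\,\rho}{\sqrt{\lmin(\mathbf{G})}}\|f\|.
\]
\end{lemma}

\begin{proof}
The error $e:=\mathcal{A}_h^{-1}f-\hat u\in V_h$ is $a$-orthogonal to every $\hat\varphi_j$. Write $\Pi_Lf=\sum_jc_jg_j$, so that $\lmin(\mathbf{G})\|\mathbf{c}\|_2^2\le\|\Pi_Lf\|^2\le\|f\|^2$. Then
\begin{equation}\label{eq:identity}
\|e\|_a^2=(f,e)=(f-\Pi_Lf,e-\Pi_Le)+\sum_jc_j(g_j,e).
\end{equation}
Since $a(\hat\varphi_{\ell,i},e)=0$, \eqref{eq:basis} gives $(g_{\ell,i},e)=-\sum_T(\mathbf{D}_\ell)_{T,i}\gamma_{\ell,T}(e)$. By \eqref{eq:res} and the overlap of the patches,
\[
\sum_j(g_j,e)^2\le\sum_{\ell}\|\mathbf{D}_\ell\|_2^2\sum_{T\in\T_\ell}\gamma_{\ell,T}(e)^2\le n\rho^2\|e\|_{H^1(\Omega)}^2 .
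\]
Apply the Cauchy--Schwarz inequality to both terms in \eqref{eq:identity}, use \eqref{eq:PF}, and cancel $\|e\|_a$.
\end{proof}

\subsection{Remaining stages: one matrix estimate}

\begin{lemma}\label{lem:matrix}
For every $f\in L^2(\Omega)$,
\[
\|\hat u-\mathcal{S}f\|_a\le\Big(\sqrt L\,\eta+\lmax(\Ah)\,(\delta^{\mathrm{CG}}+N_\epsilon\epsilon)\Big)\|\hat u\|_a .
\]
\end{lemma}

\begin{proof}
Let $\mathbf{B}:=\Ah^{1/2}$, so that $\|\mathcal{L}\mathbf{y}\|_a=\|\mathbf{B}\mathbf{y}\|_2$ for all $\mathbf{y}$. If $\hat u=\mathcal{L}\mathbf{x}$, then $\mathcal{R}f=\mathbf{B}^2\mathbf{x}$, and hence
\[
\|\hat u-\mathcal{S}f\|_a=\|(\mathbf{I}-\mathbf{B}\mathbb{S}_\epsilon\mathbf{B})\mathbf{B}\mathbf{x}\|_2
\le\Big(\|\mathbf{I}-\mathbf{B}\Ac^{-1}\mathbf{B}\|_2+\lmax(\Ah)\|\mathbb{S}_\epsilon-\Ac^{-1}\|_2\Big)\|\hat u\|_a .
\]
The matrix $\mathbf{I}-\mathbf{B}\Ac^{-1}\mathbf{B}$ is symmetric and similar to $\mathbf{I}-\Ac^{-1}\Ah=-\Ac^{-1}\delta$. Its norm is therefore the spectral radius of $\Ac^{-1}\delta$. This is at most $\sqrt L\,\eta$: as $\delta_\ell\mathbf{y}$ does not depend on the level-$\ell$ part $\mathbf{y}_\ell$ of $\mathbf{y}$,
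\[
\|\Ac^{-1}\delta\mathbf{y}\|_2^2=\sum_{\ell=0}^L\|\Ah_{\ell\ell}^{-1}\delta_\ell\mathbf{y}\|_2^2
\le\eta^2\sum_{\ell=0}^L\big(\|\mathbf{y}\|_2^2-\|\mathbf{y}_\ell\|_2^2\big)=L\eta^2\|\mathbf{y}\|_2^2 .
\]
Finally, the absolute row and column sums of $\mathbb{S}_\epsilon-\mathbb{S}^{(k)}$ are at most $N_\epsilon\epsilon$, and thus so is its spectral norm. This gives $\|\mathbb{S}_\epsilon-\Ac^{-1}\|_2\le\delta^{\mathrm{CG}}+N_\epsilon\epsilon$.
\end{proof}

\subsection{Overall compression error}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:basis}, with $\Ah$ and $\mathbf{G}$ invertible, every $f\in L^2(\Omega)$ satisfies
\begin{align*}
\|\mathcal{A}^{-1}f-\mathcal{S}f\|_a&\le\|\mathcal{A}^{-1}f-\mathcal{A}_h^{-1}f\|_a+\frac{H_L}{\pi\sqrt\alpha}\|f-\Pi_Lf\|\\
&\quad+\frac{1+C_\Omega}{\sqrt\alpha}\bigg(\frac{\sqrt n\,\rho}{\sqrt{\lmin(\mathbf{G})}}+\sqrt L\,\eta+\lmax(\Ah)\,(\delta^{\mathrm{CG}}+N_\epsilon\epsilon)\bigg)\|f\| .
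\end{align*}
\end{theorem}

\begin{proof}
From $\|\hat u\|_a^2=(f,\hat u)$ and \eqref{eq:PF} we get $\|\hat u\|_a\le C_\Omega\alpha^{-1/2}\|f\|$. Now combine Lemmas~\ref{lem:galerkin} and~\ref{lem:matrix} by the triangle inequality.
\end{proof}

It remains to express the result in the parameters of \cite{GMPZ}. There, $N_E$ is the largest possible number of elements in a supporting patch. A full patch $\omega_{\ell,i}$ with $\ell\geq1$ has $2^dn$ elements of $\T_\ell$, so we allow any $N_E\geq2^dn$. Set
\[
\Lambda:=\max_{0\le\ell\le L}\lmax(\Ah_{\ell\ell})+\|\delta\|_2,\qquad
C_\sharp:=\sqrt\Lambda\,(1+C_\Omega),\qquad
\delta^{\mathrm{tr}}:=\eta/\sqrt{N_E}.
\]

\begin{corollary}\label{cor:source}
Under the assumptions of Theorem~\ref{thm:main}, let $\vartheta\geq0$ satisfy
\begin{equation}\label{eq:theta}
n\rho^2\le\vartheta^2\Lambda N_E\,\zeta^2\sigma^2 .
\end{equation}
Then
\begin{equation}\label{eq:source}
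\begin{aligned}
\|\mathcal{A}^{-1}f-\mathcal{S}f\|_a&\le\|\mathcal{A}^{-1}f-\mathcal{A}_h^{-1}f\|_a+\frac{H_L}{\pi\sqrt\alpha}\|f-\Pi_Lf\|\\
&\quad+C_\sharp\frac{\sqrt{N_EL}}{\sqrt\alpha}\bigg(\frac{\vartheta\,\zeta\sigma}{\sqrt{\lmin(\mathbf{G})L}}+\frac{\delta^{\mathrm{tr}}}{\sqrt{\lmin(\Ah)}}+\delta^{\mathrm{CG}}+N_\epsilon\epsilon\bigg)\|f\| .
\end{aligned}
\end{equation}
Condition \eqref{eq:theta} always holds with $\vartheta^2=2^dn^2L/N_E$, which is at most $nL$.
\end{corollary}

\begin{proof}
Almost every point lies in at most $n_\ell$ of the patches $\omega_{\ell,i}$ of level $\ell$, counted with multiplicity, where $n_0=n$ and $n_\ell=(2^d-1)n$ for $\ell\geq1$. Note that $\sum_\ell n_\ell\le2^dnL\le N_EL$. The Cauchy--Schwarz inequality, applied pointwise, and the normalization give $\|\mathcal{L}\mathbf{y}\|_a^2\le N_EL\|\mathbf{y}\|_2^2$, that is, $\lmax(\Ah)\le N_EL$. Also $\lmax(\Ah)\le\Lambda$, because $\Ah=\Ac+\delta$. Therefore
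\[
\lmax(\Ah)\le\sqrt{\Lambda N_EL}\qquad\text{and}\qquad 1\le\Lambda/\lmin(\Ah).
\]
Together with \eqref{eq:theta}, these inequalities bound the terms in Theorem~\ref{thm:main} one by one by those in \eqref{eq:source}.

For the last claim, observe that
\[
\|\mathbf{D}_\ell^{\top}\mathbf{y}\|_2^2\le\zeta^2\sum_i\sum_{T\subset\omega_{\ell,i}}y_T^2\le n_\ell\,\zeta^2\|\mathbf{y}\|_2^2 .
\]
Hence $\rho^2\le2^dnL\,\zeta^2\sigma^2$. Moreover, $\Lambda\geq1$ since $\Ah$ has unit diagonal.
\end{proof}

\begin{remark}\label{rem:gap}
For $\vartheta=1$, \eqref{eq:source} is the inequality printed in \cite[Theorem~4.11]{GMPZ}. With the smallest count, $N_E=2^dn$, we have proved it whenever
\[
\sum_{\ell=0}^L\sigma_\ell^2\|\mathbf{D}_\ell\|_2^2\le2^d\Lambda\,\zeta^2\sigma^2 .
\]
We neither prove nor disprove it in general.

The proof of \cite[Theorem~4.3]{GMPZ}, from which the localization term is taken, loses two factors. First, it bounds the contribution of one hierarchical function by a multiple of $\zeta\sigma$. The sum in \eqref{eq:basis} requires a further Cauchy--Schwarz factor, which appears as $\sqrt{N_E}$ in \cite[Lemma~3.5]{GMPZ}. Second, it sums over the supports on all levels with overlap constant $N_E$. An interior point can lie in $n(1+L(2^d-1))$ of these patches, and the proof of \cite[Theorem~4.9]{GMPZ} accordingly uses $N_EL$. Restoring both factors multiplies the localization term by $\sqrt{N_EL}$, which exceeds our worst case $\sqrt{nL}$.

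The definition of $N_E$ in \cite{GMPZ} does not name a mesh. If it is meant to count elements of $\T_L$, then $N_E=2^{dL}n$ and the second objection disappears. With that reading, Corollary~\ref{cor:source} gives the printed inequality whenever $nL\le2^{d(L-1)}$, for instance for $d=m=2$ and all $L\geq5$.
\end{remark}

\begin{remark}
Two conventions deserve mention. The maxima in $\eta$ and $\Lambda$ run over all $L+1$ diagonal blocks, whose index range varies in \cite{GMPZ}. Also, $N_\epsilon$ is described there as the largest possible number of nonzeros in a row or column of $\mathbb{S}_\epsilon$. Taken as the count before thresholding, this is an admissible $N_\epsilon$ in our sense. A count of the retained entries would not suffice, since it vanishes when all entries are deleted.
\end{remark}

\section{Conclusion}

For an HSLOD basis with invertible stiffness and source Gram matrices, the error of all four compression stages follows from the identity \eqref{eq:identity} and a bound for $\mathbf{I}-\Ah^{1/2}\mathbb{S}_\epsilon\Ah^{1/2}$. The constants for block truncation, approximate inversion, and thresholding are no larger than those of \cite{GMPZ}. The localization error is governed by the computable quantity $\rho$. Whether the printed localization constant holds for every HSLOD basis is left open.

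\end{document}
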